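# Opposite-Factor Sampling: Temperature-Free Mixing for Bayesian Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian low-rank adaptation asks for samples from a non-log-concave posterior that concentrates on a curved variety as the temperature falls. Preconditioning each factor by the opposite one preserves this posterior without a drift correction, but invariance gives no useful convergence rate. We determine, up to logarithms, the rank at which alternating opposite-factor updates converge rapidly at all temperatures. The setting is a linearized backbone with arbitrary features and labels generated by the Bayesian model. The answer depends on a single number μ, the leverage of the features. With d trainable parameters, rank r ≥ Cμ log(d/δ) suffices to forget a posterior-typical start, to total variation δ, in O(log(d/δ)) updates. This holds for every log-concave likelihood, with absolute constants. For Gaussian likelihoods the same bound holds from the standard initialization B = 0, without annealing and however small the noise. Conversely, every feature set requires order μ/r updates at low noise. For well-spread features, the rank condition asks for only logarithmically more parameters than observations.

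## 1 Introduction

Low-rank adaptation (LoRA) trains a factorized update BA to a frozen model (Hu et al., 2022). Bayesian variants place a posterior on the factors in order to quantify uncertainty, and often replace it by a Gaussian approximation (Yang et al., 2024). FB-LoRA (Anonymous, 2026) instead runs a Langevin diffusion on both factors. Its authors observe that a mobility whose block for each factor depends only on the other factor has zero divergence, so no drift correction is needed. Their equilibration rate is $\varepsilon\lambda e^{-\beta}$, for mobility floor ε, prior precision λ and inverse temperature β. That bound uses only the floor. It leaves open whether opposite-factor dependence can make sampling efficient, and at what rank.

There is reason to expect failure at low temperature. Suppose the product BA is linearized and the observations are noiseless. An update of one factor must then preserve that factor's contribution to the outputs, so alternating updates never mix. We show that the true bilinear model behaves differently. Above a rank set by the features, each update turns the constraints on the next update nearly orthogonal to their previous position. Our contributions are as follows.

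- **Mixing that does not depend on the likelihood.** At rank $r\gtrsim\mu\log d$, logarithmically many updates forget a typical start, for every design and every log-concave likelihood (Theorem 1). No smoothness constant or temperature enters.
- **Convergence from the pretrained model.** For Gaussian likelihoods, the same number of updates suffices from B = 0, uniformly in the noise covariance (Theorem 2).
- **A converse for every design.** At low noise, order μ/r updates are necessary. For matrix completion with any mask, noise-uniform mixing is impossible when r ≤ μ (Theorem 3).

## 2 Related Work

**Factor geometry and alternating samplers.** Opposite-factor metrics appear in LoRA optimization (Zhang & Pilanci, 2024) and in semi-separable Hamiltonian Monte Carlo (Zhang & Sutton, 2014). The sampler studied here is the classical two-block Gibbs sampler of Bayesian matrix factorization (Salakhutdinov & Mnih, 2008), so our contribution is its analysis. Ceriani et al. (2024) develop couplings for it. The entropy contraction of Ascolani et al. (2024) assumes joint log-concavity and has a rate governed by the condition number. Our targets are not log-concave, and their stiffness is unbounded.

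**Overparameterization and sampling.** For linearized LoRA with N outputs, Jang et al. (2024) remove spurious local minima at rank of order √N. Sun et al. (2026) prove Poincaré inequalities for LoRA, with convergence times exponential in the inverse temperature. Moitra & Risteski (2020) analyze Langevin dynamics near a manifold of optimal factorizations. Tiwary et al. (2026) obtain log-Sobolev constants at the prior scale for two-layer classifiers of width much larger than N², or N for orthonormal inputs. Sun et al. and Tiwary et al. allow nonlinear networks and arbitrary labels. We assume a bilinear, well-specified model, and obtain bounds free of temperature at nearly the smallest rank possible for the sampler.

**Couplings and typical states.** We use Wasserstein contraction (Ollivier, 2009) followed by a final coupling step, in the tradition of Roberts & Rosenthal (2002) and Smith (2011). That a posterior draw is marginally a prior draw is a case of the Nishimori identity, used for sampling by Montanari & Wu (2023) and Xun et al. (2025). Huang et al. (2024) connect weak Poincaré inequalities with annealing. Our estimates draw on pseudoinverse perturbation (Wedin, 1973), iterated Khintchine inequalities (Haagerup & Pisier, 1993; Bandeira et al., 2025), and the Maurey–Pisier inequality (Pisier, 1986). The main new ingredient is a contraction between arbitrarily distant states, only one of which needs to be typical.

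## 3 Method: Alternating Opposite-Factor Updates

We define the target and the sampler, state the two mixing theorems, and draw consequences for diffusions and classification. All proofs are in the appendix.

### 3.1 Joint posterior and sampler

Stack the adapted layers into $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$, and write $\theta=(A,B)\in\mathbb R^d$ with $d=r(m+n)$. When the backbone is linearized in its effective weights, each output changes by $\langle\Phi_i,BA\rangle_F$, where $\Phi_i$ is block diagonal across layers. We allow arbitrary $\Phi_i\in\mathbb R^{m\times n}$, not all zero, so matrix sensing and completion are included.

Let $E_1,\dots,E_N$ be a Frobenius-orthonormal basis of the span of the features. The normalized outputs

$$F_i(\theta)=\lambda r^{-1/2}\langle E_i,BA\rangle_F$$

have unit variance under the prior $\mathcal N(0,\lambda^{-1}I_d)$. Draw $\theta^*$ from this prior, and draw $y$ from a jointly measurable density $e^{-\ell_y(F(\theta^*))}$ with respect to a σ-finite measure. The posterior is

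$$\pi_y(d\theta)\propto e^{-U(\theta)}d\theta,\qquad U(\theta)=\ell_y(F(\theta))+\tfrac\lambda2|\theta|^2. \tag{1}$$

The likelihood is *log-concave* if each $\ell_y:\mathbb R^N\to\mathbb R$ is convex. Gaussian, Laplace, logistic and softmax likelihoods qualify at every temperature. It is *Gaussian* if $y$ is an affine function of $F(\theta^*)$ plus independent Gaussian noise with any positive definite covariance. Expectations without a subscript include the randomness of $y$.

An *update* redraws one factor from its conditional law given the other. Updates alternate, beginning with A. Each conditional law is strongly log-concave. Let $Q_k(\theta)$ be the law after k updates from θ, given y.

For a Gaussian likelihood, $M_A=(\nabla_A^2U)^{-1}$ depends only on B, and $M_B=(\nabla_B^2U)^{-1}$ depends only on A. Together they form a divergence-free mobility of the kind used by FB-LoRA. The update is exactly

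$$A^+=A-M_A\nabla_AU+M_A^{1/2}\,\Xi,\qquad \Xi\sim\mathcal N(0,I), \tag{2}$$

and symmetrically for B. For the loss $\frac\beta2\|BA-Y\|_F^2$, this mobility is the function $f(s)=1/(\lambda+\beta s)$ of the opposite Gram matrix. This function decreases, whereas the one in FB-LoRA increases.

### 3.2 Leverage and temperature-free mixing

Define the *leverage* of the features by

$$\mu=\max\Big\{\Big\|\sum_iE_iE_i^\top\Big\|,\ \Big\|\sum_iE_i^\top E_i\Big\|\Big\}, \tag{3}$$

where $\|\cdot\|$ is the operator norm. It does not depend on the choice of basis. It measures the largest number of observations that bear on one input or output direction, and satisfies $N/\min(m,n)\le\mu\le N$.

For $0<\delta\le1/2$ and a sufficiently large absolute constant $C_0$, consider the condition

$$\Gamma:=\frac{r}{\mu\log(d/\delta)}\ge C_0,\qquad k\ge C_0\frac{\log(d/\delta)}{\log\Gamma}. \tag{4}$$

**Theorem 1 (Mixing for every log-concave likelihood).** *Put $\delta_k(y)=\int \mathrm{TV}(Q_k(\theta),\pi_y)\,\pi_y(d\theta)$. For any features, any λ > 0 and any log-concave likelihood, condition (4) implies*

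$$\mathbb E\,\delta_k(y)\le\delta .$$

**Theorem 2 (Mixing from the pretrained model).** *For any features, any λ > 0 and any Gaussian likelihood, condition (4) implies*

$$\mathbb E\,\mathrm{TV}(Q_k(\theta_0),\pi_y)\le\delta\qquad\text{for }\theta_0=(A_0,0),$$

*where $A_0$ is arbitrary.*

Thus $O(\log(d/\delta))$ updates always suffice at this rank. If $r/\mu\ge d^\alpha$ for a fixed α > 0, a bounded number of updates gives any fixed inverse-polynomial accuracy. Both theorems extend to label distributions with density at most $e^D$ relative to the model's, after replacing δ by $\delta e^{-D}$ in (4).

The likelihood drops out because the proofs compare only states that have the same outputs F. What remains is a calculation about the prior. At stationarity the factors are marginally Gaussian, so this calculation reduces to random matrix bounds governed by μ/r. The chain started at B = 0 is not marginally Gaussian. We control it by showing that, with high probability, it coincides with a Lipschitz function of Gaussian inputs.

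### 3.3 Diffusions and classification

Theorem 1 also yields a property of the posterior itself. Write $\operatorname{osc}f=\sup f-\inf f$.

**Corollary 1 (Weak Poincaré inequality).** *In the setting of Theorem 1, every bounded smooth f satisfies*

$$\operatorname{Var}_{\pi_y}f\le\frac{2k}{\lambda}\,\mathbb E_{\pi_y}|\nabla f|^2+2\delta_k(y)(\operatorname{osc}f)^2 .$$

*Hence the semigroup $P_s$ of a $\pi_y$-reversible diffusion with mobility $M\succeq\varepsilon I$ obeys*

$$\operatorname{Var}_{\pi_y}P_sf\le e^{-\varepsilon\lambda s/k}\operatorname{Var}_{\pi_y}f+2\delta_k(y)(\operatorname{osc}f)^2 .$$

On the targets (1), the FB-LoRA diffusion therefore relaxes at rate at least of order $\varepsilon\lambda/\log(d/\delta)$, up to the additive error, at every temperature.

For classification, a cold start is obtained by adding the labels one at a time.

**Corollary 2 (Sequential classification).** *Let $y_1,\dots,y_{n_0}$ be conditionally independent labels in a finite set, with positive probabilities $p_j(v\mid F(\theta^*))$ that are log-concave in F. Suppose that, for each j and some $p_0\in(0,1]$,*

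$$\mathbb P\big(\min_v p_j(v\mid F(\theta^*))<p_0\big)\le\delta/(2n_0),$$

*and that (4) holds with $p_0\delta/(2n_0)$ in place of δ. Start from the prior and run k updates after adding each label. The output has expected total variation distance at most δ from $\pi_y$.*

For softmax logits with bounded offsets and bounded prior variance, subexponential tails allow $\log(1/p_0)$ to be logarithmic in $n_0/\delta$ and the number of classes.

## 4 Designs and Lower Bounds

### 4.1 Leverage of standard designs

**Matrix completion.** The $E_i$ are coordinate matrices, so μ is the largest number of observed entries in a row or column. No randomness or connectivity is required of the mask.

**Multilayer adapters.** Suppose the Gram matrix of $\Phi_1,\dots,\Phi_N$ has smallest eigenvalue $\gamma_0>0$. Orthonormalizing gives

$$\mu\le\gamma_0^{-1}\max\Big\{\Big\|\sum_i\Phi_i\Phi_i^\top\Big\|,\Big\|\sum_i\Phi_i^\top\Phi_i\Big\|\Big\}.$$

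Take L layers of width w with rank-one gradients $L^{-1/2}p_{il}q_{il}^\top$, where $p_{il},q_{il}$ are unit vectors. Call them well spread if $\gamma_0\gtrsim1$ and, in each layer, $\sum_ip_{il}p_{il}^\top$ and $\sum_iq_{il}q_{il}^\top$ have norm $O(1+N/w)$. Then the rank condition holds once

$$rL\gtrsim(1+N/w)\log(d/\delta).$$

For $N\ge w$ this reads $d\gtrsim N\log(d/\delta)$. Constant rank is allowed when enough layers are adapted.

### 4.2 Leverage is necessary

**Theorem 3 (Converse for every design).** *Let $y=F(\theta^*)+\sigma\xi$, with ξ standard Gaussian.*

*(a) For any features, $\mathbb E\,\delta_k(y)\ge1/4$ whenever $k\le2^{-20}\mu/\big(r(2+\sigma^2)\big)$.*

*(b) For matrix completion with any mask and $r\le\mu$, we have $\liminf_{\sigma\to0}\mathbb E\,\delta_k(y)\ge1/4$ for every fixed k.*

By part (a), mixing in $O(\log d)$ updates at all temperatures requires $r\gtrsim\mu/\log d$. By Theorem 1, $r\gtrsim\mu\log d$ suffices. The two bounds concern the same arbitrary design.

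## 5 Conclusion

Leverage determines, up to logarithms, the rank at which alternating opposite-factor updates mix rapidly at all temperatures. The results have three limits. They assume a linearized backbone and a log-concave likelihood, which excludes the bounded Brier loss of FB-LoRA. They hold on average over labels and do not give a spectral gap or mixing from every start. Convergence from B = 0 without intermediate targets is proved only for Gaussian likelihoods.

## References

Anonymous. FB-LoRA: Divergence-free Gram transport for joint Bayesian low-rank adaptation. Submission to ICLR 2027, 2026.

F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.

A. Bhattacharya, A. Chakraborty, and B. K. Mallick. Fast sampling with Gaussian scale mixture priors in high-dimensional regression. *Biometrika*, 103, 2016.

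S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10, 2000.

P. M. Ceriani, A. Pandolfi, and G. Zanella. Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939, 2024.

U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 71, 1993.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

U. Jang, J. D. Lee, and E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.

A. Moitra and A. Risteski. Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576, 2020.

A. Montanari and Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449, 2023.

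Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 256, 2009.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.*, 99, 2002.

R. Salakhutdinov and A. Mnih. Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. *ICML*, 2008.

A. Smith. Analysis of convergence rates of some Gibbs samplers on continuous state spaces. arXiv:1108.5415, 2011.

Z. Sun, D. Kumar, A. F. Frangi, A. Mukherjee, and M. Sun. Convergent stochastic training of multi-headed attention and understanding LoRA. arXiv:2605.07959, 2026.

N. Tiwary, M. Jhajharia, and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

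P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 13, 1973.

Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.

A. X. Yang, M. Robeyns, X. Wang, and L. Aitchison. Bayesian low-rank adaptation for large language models. *ICLR*, 2024.

F. Zhang and M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. *ICML*, 2024.

Y. Zhang and C. Sutton. Semi-separable Hamiltonian Monte Carlo for inference in Bayesian hierarchical models. *NeurIPS*, 2014.

## A Appendix

### A.1 Notation and Gaussian estimates

Rescale θ so that λ = 1. Write $\mathbb R^d=\mathbb R^{rn}\oplus\mathbb R^{rm}$. A *factor* is a vector in one summand, and that summand is its *type*. Let $G_i$ be the Hessian of $F_i$. It is symmetric and exchanges the summands, with off-diagonal block $r^{-1/2}I_r\otimes E_i$. Hence

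$$\Big\|\sum_iG_i^2\Big\|=\tau:=\mu/r .$$

For $c\in\mathbb R^N$ and a factor x, put

$$G(c)=\sum_ic_iG_i,\qquad J_x=[G_1x,\dots,G_Nx],\qquad K_x=J_x^\top J_x .$$

We regard $J_x$ as a map into the opposite summand. For factors x, z of opposite types,

$$F(x,z)=J_x^\top z=J_z^\top x,\qquad J_xc=G(c)x,\qquad \|J_x\|_F\le\sqrt\tau\,|x|. \tag{5}$$

Also $\mathbb EK_g=I$ for a standard Gaussian factor g of either type.

Throughout, C denotes absolute constants. In Sections A.1–A.5 we fix t with

$$t\ge\max(2,\log d),\qquad \tau t\le c_0, \tag{6}$$

where $c_0$ is a sufficiently small absolute constant. Taking traces gives $2N\le\tau d$, so $N\le d$ and $t\le d$. Write $\|X\|_t=(\mathbb E\|X\|^t)^{1/t}$. By Markov's inequality, $\|X\|\le e\|X\|_t$ except with probability $e^{-t}$.

We use three standard facts.

**(F1)** (Tropp, 2012.) A centered Gaussian $d_1\times d_2$ matrix X satisfies $\mathbb P(\|X\|\ge s)\le(d_1+d_2)e^{-s^2/2v}$, where $v=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$. Hence $\|X\|_t\le C\sqrt{vt}$ if $d_1,d_2\le d$.

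**(F2)** (Pisier, 1986.) Let ω, ω′ be independent standard Gaussian vectors and φ a convex function. For locally Lipschitz vector-valued f with polynomially bounded derivative,

$$\mathbb E\varphi(f(\omega)-\mathbb Ef)\le\mathbb E\varphi\big(\tfrac\pi2Df(\omega)\omega'\big).$$

Also, by Jensen's inequality, a centered Gaussian z with covariance at most $s^2I$ satisfies $\mathbb E\varphi(z)\le\mathbb E\varphi(sg)$ for standard Gaussian g. So in upper bounds for moments of a seminorm, a centered s-Lipschitz function of ω may be replaced by $\frac\pi2sg$.

**(F3)** (See Bobkov & Ledoux, 2000.) Let ρ′ be a density with $-\log\rho'-|\cdot|^2/2$ convex. Then $\operatorname{Var}_{\rho'}f\le\mathbb E_{\rho'}|\nabla f|^2$, and

$$W_2^2(\rho,\rho')\le2\,\mathrm{KL}(\rho\|\rho')\le\mathbb E_\rho|\nabla\log(\rho/\rho')|^2 .$$

**Lemma 1.** *Let g, g′ be standard Gaussian factors of the same type and h a standard Gaussian vector in $\mathbb R^N$, all independent. Then*

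$$\|G(h)\|_t+\|J_g^\top J_{g'}\|_t+\|K_g-I\|_t+\|J_{G(h)g}\|_t\le C\sqrt{\tau t}.$$

*Proof.* The first bound is (F1). For the next two, let 𝒞 be the class of N-tuples $(T_i)$ of matrices, of any common shape, with

$$\|T(c)\|_F\le|c|\ \text{ for all }c,\qquad \sum_iT_iT_i^\top\preceq\tau I,\qquad \sum_iT_i^\top T_i\preceq\tau I .$$

Here $T(c)=\sum_ic_iT_i$. The off-diagonal blocks of $(G_i)$ belong to 𝒞. For a tuple in 𝒞, define $J_g=[T_1g,\dots,T_Ng]$ and $K_g=J_g^\top J_g$. Let $\phi=\sup_{\mathcal C}\|J_g\|_{2t}$. This is finite, because $J_g$ is Gaussian and $\mathbb E\|J_g\|_F^2\le N$.

Let $\hat T_j$ be the vertical stack of the blocks $\tau^{-1/2}T_j^\top T_i$ for $i\le N$. This tuple also lies in 𝒞:

$$\|\hat T(c)\|_F^2=\tau^{-1}\sum_i\|T(c)^\top T_i\|_F^2\le|c|^2,\qquad \sum_j\hat T_j^\top\hat T_j=\tau^{-1}\sum_{i,j}T_i^\top T_jT_j^\top T_i\preceq\tau I,$$

$$\sum_j|\hat T_j^\top z|^2=\tau^{-1}\sum_j\Big|\sum_iT_i^\top T_jz_i\Big|^2\le\sum_{i,j}|T_jz_i|^2\le\tau|z|^2 .$$

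Write $\hat J_g$ for its matrix. Given g, the matrix $X=J_g^\top J_{g'}$ is Gaussian and $N\times N$, with

$$\|\mathbb E[XX^\top\mid g]\|\le\tau\|J_g\|^2,\qquad \mathbb E[|Xc|^2\mid g]=\|T(c)^\top J_g\|_F^2=\tau|\hat J_gc|^2 .$$

So (F1) gives $\|X\|_t\le C\sqrt{\tau t}\,\phi$.

Rotating (g, g′) by π/4 shows that $K_g-K_{g'}$ has the law of $X+X^\top$. By Jensen's inequality, $\|K_g-\mathbb EK_g\|_t\le2\|X\|_t$. Since $\mathbb EK_g\preceq I$, taking the supremum over 𝒞 yields $\phi^2\le1+C\sqrt{\tau t}\,\phi$. Thus $\phi\le C$, and the second and third bounds follow.

Finally, given h, the factor $G(h)g$ is Gaussian with covariance at most $\|G(h)\|^2I$. By (F2), $\|J_{G(h)g}\|_t\le\phi\,\|G(h)\|_t$. ∎

### A.2 Contraction toward a typical factor

Fix y and write $\ell=\ell_y$. With γ the standard Gaussian density, the update from a factor x has density

$$\kappa_x(z)=\gamma(z)e^{-\ell(J_x^\top z)}/Z(x).$$

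The chain is the sequence of factors $x_{j+1}\sim\kappa_{x_j}$, and its state after k updates is $(x_{k-1},x_k)$. We write $Q_k(x_0)$ for the law of this state, allowing $x_0$ to have either type.

Call x *regular* if $\frac14I\preceq K_x\preceq4I$. For regular x, put $W_x=J_xK_x^{-1}$ and $P_x=I-J_xW_x^\top$. Then $\|W_x\|\le2$, and $P_x$ is an orthogonal projection. A draw from $\kappa_x$ can be written as

$$W_xu+P_xg,\qquad u\sim\rho_x(u)\propto e^{-u^\top K_x^{-1}u/2-\ell(u)}, \tag{7}$$

with g an independent standard Gaussian factor. Define

$$\Lambda(x,u)=\|G(c)\|+2\|J_{G(c)x}\|,\qquad c=K_x^{-1}u .$$

**Lemma 2 (Two-point contraction).** *For regular x, x′ of the same type and any convex ℓ,*

$$W_2(\kappa_x,\kappa_{x'})\le\Big(2\big(\mathbb E_{\rho_x}\Lambda(x,u)^2\big)^{1/2}+\sqrt{8\tau}\Big)|x-x'| .$$

*Proof.* Drop the subscripts and use primes for x′. Put $\Delta=x'-x$ and $D=J'-J=J_\Delta$. For $u\in\mathbb R^N$, let $c=K^{-1}u$ and $w=Wu=Jc$. Since $u=J'^\top w-D^\top w$ and $P'J=-P'D$,

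$$(W'-W)u=P'Dc-W'D^\top w,$$

$$J'(K'^{-1}-K^{-1})u=(W'-W)u-Dc=-(I-P')Dc-W'D^\top w .$$

By (5), $Dc=G(c)\Delta$ and $D^\top w=J_w^\top\Delta$. So both displayed vectors have norm at most $\Lambda(x,u)|\Delta|$.

Apply (F3) to ρ and ρ′ in the coordinates $K'^{-1/2}u$. The likelihood cancels in ρ/ρ′. We obtain a coupling with

$$\mathbb E|W'(u'-u)|^2\le\mathbb E_\rho|J'(K'^{-1}-K^{-1})u|^2\le|\Delta|^2\,\mathbb E_\rho\Lambda^2 .$$

The projections P and P′ have equal rank, so

$$\|P'-P\|_F^2=2\|P'(I-P)\|_F^2=2\|P'DW^\top\|_F^2\le8\tau|\Delta|^2 .$$

Use the same g in both copies of (7). The two draws differ by $W'(u'-u)+(W'-W)u+(P'-P)g$. The triangle inequality in $L^2$ completes the proof. ∎

For a large absolute constant $C_1$, call x *typical* for y if it is regular and

$$|x|\le3\sqrt d,\qquad \mathbb E_{\rho_x}\Lambda(x,u)^2\le C_1\tau t,\qquad \mathbb E_{\rho_x}e^{|u|^2/16}\le e^{2d}.$$

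If x is typical and x′ is regular, Lemma 2 gives contraction by a factor $\vartheta=C\sqrt{\tau t}$.

**Lemma 3.** *Either factor of a draw from $\pi_y$ is typical except with probability $Ce^{-t}$, over y and the draw.*

*Proof.* The draw and y have the joint law of $(\theta^*,y)$. So let x be a factor of $\theta^*$, and let $u^*=F(\theta^*)$. The factor x is standard Gaussian. Regularity and the norm bound follow from Lemma 1 and Gaussian concentration.

Given a regular x, we have $u^*\sim\mathcal N(0,K_x)$, so $c=K_x^{-1}u^*$ has covariance at most 4I. For fixed x, Λ is a seminorm of c. By (F2) and Lemma 1,

$$\big\|\Lambda(x,u^*)\mathbf 1_{\{x\text{ regular}\}}\big\|_t\le C\sqrt{\tau t}. \tag{8}$$

Also $\mathbb E[e^{|u^*|^2/16}\mid x]\le2^{N/2}$ for regular x. Since $\rho_x$ is the law of $u^*$ given (x, y), conditional Jensen and Markov inequalities give the last two requirements. ∎

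### A.3 From distance to total variation

As the noise vanishes, one-step laws from nearby factors become mutually singular. Two steps remove this singularity.

**Lemma 4.** *There is a function $\psi(x,y)\ge0$ such that, for all x, x′ of the same type,*

$$\mathrm{TV}(Q_3(x),Q_3(x'))\le Cd^{3/2}|x-x'|+\psi(x,y).$$

*If x is a factor of a posterior draw, then $\mathbb E\psi(x,y)\le Ce^{-t}$.*

*Proof.* Run the chain from $x_0=x$. Let 𝒢 be the event that $x_0$ and $x_1$ are typical and that the 2N-column matrix $[J_{x_0},J_{x_2}]$ has smallest singular value at least 1/2. Put $\psi(x,y)=\mathbb P(\mathcal G^c\mid x_0=x,y)$.

*The event is likely at stationarity.* Lemma 3 handles typicality. When $x_1$ is regular, (7) gives

$$x_2=g+W_{x_1}u-W_{x_1}J_{x_1}^\top g,$$

where g is independent of $(x_0,x_1,y,u)$. Both $(x_1,u)$ and $(x_1,J_{x_1}^\top g)$ have the law appearing in (8). So $\|J_{x_2}-J_g\|\le1/4$ except with probability $Ce^{-t}$.

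The factors $x_0$ and g are independent standard Gaussians. By Lemma 1, $[J_{x_0},J_g]$ has smallest singular value at least 3/4, with the same failure bound. Hence $\mathbb E\psi\le Ce^{-t}$.

*The normalizer is stable.* Let z be typical and $s=|z'-z|$ smaller than a suitable absolute constant. Then $\|K_{z'}-K_z\|\le5s$. The density ratio of $\mathcal N(0,K_{z'})$ to $\mathcal N(0,K_z)$ is therefore at most $e^{Cs(N+|u|^2)}$. Integrate against $\rho_z$, and apply Jensen's inequality to the exponential moment in the definition of typicality. This gives

$$Z(z')\le e^{Cds}Z(z). \tag{9}$$

*A change of variables.* Put $s=|x-x'|$. We may assume that $d^{3/2}s$ is smaller than a suitable absolute constant, since otherwise the claim is trivial. The density of $(x_1,x_2)$ is

$$p_x(x_1,x_2)=\frac{\gamma(x_1)\gamma(x_2)\exp\{-\ell(J_x^\top x_1)-\ell(J_{x_2}^\top x_1)\}}{Z(x)Z(x_1)} .$$

Fix $x_2$ satisfying the singular value condition. Then $R=[J_{x'},J_{x_2}]$ has smallest singular value at least 1/4. Define the linear map

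$$Tz=z-R(R^\top R)^{-1}\begin{pmatrix}(J_{x'}-J_x)^\top z\\0\end{pmatrix}.$$

It satisfies $\|T-I\|\le4s$, and

$$J_{x'}^\top Tz=J_x^\top z,\qquad J_{x_2}^\top Tz=J_{x_2}^\top z .$$

Replacing $(x,x_1)$ by $(x',Tx_1)$ thus leaves both likelihood terms unchanged. On 𝒢 we have $|x_1|\le3\sqrt d$. The logarithm of $\gamma(x_1)$ changes by at most $Cds$, and $|\log\det T|\le Cds$. Applying (9) at x and at $x_1$ gives

$$p_{x'}(Tx_1,x_2)\det T\ge e^{-Cd^{3/2}s}\,p_x(x_1,x_2)\mathbf 1_{\mathcal G}.$$

Integrate over $x_1$. The two laws of $x_2$ then share mass at least $e^{-Cd^{3/2}s}(1-\psi)$. Appending $x_3\sim\kappa_{x_2}$ does not increase total variation. ∎

### A.4 Proof of Theorem 1

**Proposition 1.** *Let $x_0'$ be a random factor, possibly dependent on y, with $\mathbb E|x_0'|^2\le d$. Let $\chi_k$ be the probability that the chain from $x_0'$ has a nonregular factor $x_j'$ for some j < k. Then*

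$$\mathbb E\,\mathrm{TV}(Q_{k+3}(x_0'),\pi_y)\le Cd^2\vartheta^k+C(k+1)e^{-t}+\chi_k .$$

*Proof.* Given $(y,x_0')$, draw $x_0$ from the posterior marginal of the same type. Advance the two chains using a measurable choice of $W_2$-optimal couplings. The unprimed chain is stationary given $(y,x_0')$.

Let ℰ be the event that $x_j$ is typical and $x_j'$ is regular for all j < k. Lemma 3 gives $\mathbb P(\mathcal E^c)\le Cke^{-t}+\chi_k$. Lemma 2 and successive conditioning give

$$\mathbb E\big[|x_k-x_k'|\mathbf 1_{\mathcal E}\big]\le2\sqrt d\,\vartheta^k .$$

By stationarity and joint convexity of total variation,

$$\mathrm{TV}(Q_{k+3}(x_0'),\pi_y)\le\mathbb E\big[\mathrm{TV}(Q_3(x_k'),Q_3(x_k))\mid y,x_0'\big].$$

Bound the integrand by Lemma 4 on ℰ, and by 1 elsewhere. ∎

To prove Theorem 1, let $x_0'$ be the B-factor of a posterior draw. Lemma 3 gives $\chi_k\le Cke^{-t}$. Take $t=C_2\log(d/\delta)$ with $C_2$ large. Then $\tau t=C_2/\Gamma$, so for $C_0$ large enough, (6) holds and $\vartheta\le\Gamma^{-1/4}$.

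The first term in Proposition 1 is at most δ/2 for some $k\le1+C\log(d/\delta)/\log\Gamma$. For that k, the other terms total at most δ/2 by the choice of $C_2$. Since $\Gamma\le1/\tau\le d$, additive constants in k are absorbed by (4). Further updates preserve $\pi_y$ and cannot increase the distance. ∎

### A.5 Proof of Theorem 2

From B = 0, the first update draws A from the prior, independently of y. Relabel this factor $x_0$. By Proposition 1, convexity, and the choice of parameters above, it suffices to prove the following lemma.

**Lemma 5.** *For a Gaussian likelihood and a standard Gaussian start independent of y, we have $\chi_k\le C(k+1)e^{-t}$.*

*Proof. Step 1: a recursion in Gaussian inputs.* Whiten the noise, rotate the basis $(E_i)$ by a singular value decomposition, and rescale each observation. After discarding or adding pure-noise coordinates, we may assume

$$y=SF(\theta^*)+V\xi,\qquad S^2+V^2=I,$$

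with S and V diagonal, $V\succ0$, and ξ standard Gaussian.

Let $g_j$ be standard Gaussian factors of alternating types, and let $\zeta_j\sim\mathcal N(0,I_N)$, all independent. The usual formula for Gaussian conditional draws (Bhattacharya et al., 2016) realizes the chain as $x_0=g_0$ and

$$x_{j+1}=g_{j+1}+G(c_{j+1})x_j, \tag{10}$$

$$c_{j+1}=S(SK_{x_j}S+V^2)^{-1}\big(y-V\zeta_{j+1}-SJ_{x_j}^\top g_{j+1}\big).$$

Now use $SKS+V^2=I+S(K-I)S$, and substitute (10) for $x_j$ in $J_{x_j}^\top g_{j+1}=J_{g_{j+1}}^\top x_j$. This gives

$$c_{j+1}=S\{y-V\zeta_{j+1}-SF(g_{j+1},g_j)\}-S^2\{J_{g_{j+1}}^\top J_{x_{j-1}}c_j+(K_{x_j}-I)c_{j+1}\}. \tag{11}$$

The term containing $c_j$ is absent when j = 0. Equation (11) determines $c_{j+1}$ uniquely whenever $\|K_{x_j}-I\|<1$.

*Step 2: Lipschitz extensions.* Put η = 1/200 and

$$\mathcal D=\{(x,c):\ \|K_x-I\|\le\eta,\ \|G(c)\|\le\eta,\ \|J_{G(c)x}\|\le\eta\}.$$

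Four nonlinear maps occur in y, (10) and (11). They have the following properties.

1. $F(x,z)$ is 3-Lipschitz on the set where $\|J_x\|,\|J_z\|\le2$.
2. On 𝒟, increments of $G(c)x$ are at most $\eta|\Delta x|+2|\Delta c|\le(2\eta^2|\Delta x|^2+8|\Delta c|^2)^{1/2}$.
3. $J_g^\top J_xc$ is 4η-Lipschitz on the set where $(x,c)\in\mathcal D$, $\|J_g\|\le2$ and $\|J_g^\top J_x\|\le\eta$.
4. $(K_x-I)c$ is 4η-Lipschitz on 𝒟.

The first two follow from (5). The third follows from the identity

$$J_g^\top J_xc-J_{g'}^\top J_{x'}c'=J_{g'}^\top J_{x'}(c-c')+J_{g'}^\top G(c)(x-x')+J_{G(c)x}^\top(g-g').$$

For the fourth, set g = x and g′ = x′ in this identity and subtract c − c′.

Kirszbraun's theorem extends a Lipschitz map between Hilbert spaces from any subset, with the same constant. Extend all four maps to their whole spaces, using the weighted norm for the second. Each original domain is invariant under separate sign changes of the arguments. Averaging over these sign changes makes each extension odd or even in each argument, as the original map is, and preserves its Lipschitz bound.

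*Step 3: the modified chain.* Define a modified chain by y, (10) and (11), with the extensions in place of the four maps. The modified (11) has a unique solution by the contraction mapping theorem. For the rest of the proof, $x_j$ and $c_j$ denote this modified chain.

These variables are functions of the standard Gaussian vector $\omega=(\theta^*,\xi,(g_j),(\zeta_j))$. Let $L_j$ and $\alpha_j$ be the Lipschitz constants of $x_j$ and $c_j$, with $L_0=1$ and $L_{-1}=\alpha_0=0$. Then

$$(1-4\eta)\alpha_{j+1}\le8+4\eta(1+L_{j-1}+\alpha_j+L_j),\qquad L_{j+1}\le1+3\alpha_{j+1}+2\eta L_j .$$

By induction, $\alpha_j\le10$ and $L_j\le32$ for all j.

Choose a type. Reverse the signs of all input factors of that type, together with ξ and all $\zeta_j$. This reverses y, every $c_j$, and every $x_j$ of that type, and fixes the other $x_j$. These two symmetries preserve the law of ω. Hence $c_{j+1}$, $x_j$ and the unmodified product $G(c_{j+1})x_j$ all have mean zero.

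*Step 4: the modification is inactive.* Write $c=c_{j+1}$ and $x=x_j$. The input $g_{j+2}$ is independent of x. So (F2) and Lemma 1 give

$$\|G(c)\|_t+\|J_{g_{j+2}}^\top J_x\|_t\le C\sqrt{\tau t}.$$

Next apply (F2) to $f=G(c)x$ and the seminorm $z\mapsto\|J_z\|$. The derivative is

$$Df\,\omega'=G(Dc\,\omega')x+G(c)\,Dx\,\omega' .$$

Given ω, the second term is Gaussian with covariance at most $32^2\|G(c)\|^2I$. It contributes at most $C\|G(c)\|_t$. In the first term, replace $Dc\,\omega'$ by 10h, with h an independent standard Gaussian vector. Then fix h and apply (F2) to x. This term contributes at most $C\|J_{G(h)g}\|_t$. By Lemma 1, therefore,

$$\|J_{G(c)x}\|_t\le C\sqrt{\tau t}.$$

Take $c_0$ small in (6). Except with probability $C(k+1)e^{-t}$, both factors of $\theta^*$ are regular and, for all $j\le k$, the quantities

$$\|G(c_{j+1})\|,\qquad\|J_{G(c_{j+1})x_j}\|,\qquad\|J_{g_{j+2}}^\top J_{x_j}\|,\qquad\|K_{g_j}-I\|$$

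are at most η/10.

On this event, suppose that $\|K_{x_j}-I\|\le\eta$ for some j < k, as holds for j = 0. Then $(x_j,c_{j+1})\in\mathcal D$, so (10) holds unmodified. Consequently

$$\|K_{x_{j+1}}-I\|\le\eta/10+4\eta/10+(\eta/10)^2\le\eta .$$

By induction, every extension is evaluated inside its original domain. By uniqueness in (11), the modified chain equals the true chain through time k, and all its factors are regular. ∎

### A.6 Proofs of the corollaries

Let $\Pi_j$ be conditional expectation under $\pi_y$ given the factor held fixed in update j. The k-update transition operator is $\mathcal P=\Pi_1\cdots\Pi_k$. An orthogonal projection Π satisfies $\|f-\Pi h\|^2\le\|f-\Pi f\|^2+\|f-h\|^2$. By induction,

$$\|f-\mathcal Pf\|_{L^2(\pi_y)}^2\le\sum_{j=1}^k\|f-\Pi_jf\|_{L^2(\pi_y)}^2 . \tag{12}$$

**Corollary 1.** Restore the prior precision λ. By (F3), each summand in (12) is at most $\lambda^{-1}\mathbb E_{\pi_y}|\nabla f|^2$. Also

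$$\|\mathcal Pf-\mathbb E_{\pi_y}f\|_{L^2(\pi_y)}^2\le\delta_k(y)(\operatorname{osc}f)^2 .$$

The triangle inequality gives the first claim.

For the second, the derivative of $\operatorname{Var}P_sf$ is at most $-2\varepsilon\,\mathbb E_{\pi_y}|\nabla P_sf|^2$, and $\operatorname{osc}P_sf\le\operatorname{osc}f$. Apply the first claim to $P_sf$ and use Gronwall's inequality. ∎

**Corollary 2.** Let $\pi_j$ be the posterior after j labels. Let $h_j(\theta,y_{\le j})$ be the total variation distance to $\pi_j$ after k updates for $\pi_j$ from θ. Theorem 1 gives $\mathbb Eh_j(\theta^*,y_{\le j})\le p_0\delta/(2n_0)$.

Stage j adds at most $\int h_j\,d\pi_{j-1}$ to the error. Since $\pi_{j-1}$ is the law of $\theta^*$ given $y_{<j}$,

$$\mathbb E\int h_j\,d\pi_{j-1}\le\mathbb E\max_vh_j(\theta^*,y_{<j},v)\le\frac{\delta}{2n_0}+\frac1{p_0}\mathbb Eh_j(\theta^*,y_{\le j})\le\frac\delta{n_0}.$$

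Sum over j. ∎

### A.7 Proof of Theorem 3

Let x and z be the two factors of $\theta^*$. For a unit vector v of the type of x, put

$$f=\langle v,x\rangle,\qquad \nu=\mathbb E\operatorname{Var}(f\mid z,y).$$

We first show that $k\nu\le2^{-20}$ implies $\mathbb E\,\delta_k(y)\ge1/4$. Run the stationary chain, and let $f_0$ and $f_k$ be the values of f before and after k updates. Both are marginally standard Gaussian. Averaging (12) over y and using Cauchy–Schwarz,

$$\mathbb E(f_0-f_k)^2=2\,\mathbb E[f\,(f-\mathcal Pf)]\le2\sqrt{k\nu}\le2^{-9}.$$

Therefore

$$\mathbb P(f_0f_k<0)\le\mathbb P(|f_0|\le1/8)+64\cdot2^{-9}\le1/4 .$$

The posterior is invariant under $\theta\mapsto-\theta$, so it gives each sign of f probability 1/2. Hence $\mathbb E\,\delta_k(y)\ge1/4$.

**Part (a).** The matrix $\sum_iG_i^2$ preserves both summands, so it has a unit eigenvector v of a single type with eigenvalue τ. Let x be the factor of that type. Put $w=J_v^\top z$ and $H=w^\top y$, which is a function of (z, y). Then

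$$\mathbb E[Hf]=\mathbb E|w|^2=\tau,\qquad \mathbb EH^2=\mathbb E|J_zw|^2+\sigma^2\tau .$$

The vector $J_zw=\sum_i(z^\top G_iv)G_iz$ has mean τv. Its coordinate along a basis vector e of the type of v is $z^\top Y_ez$, where $Y_e=\sum_i(G_iv)(G_ie)^\top$. This coordinate has variance at most $2\|Y_e\|_F^2$. Orthonormality of the features gives

$$\sum_e\|Y_e\|_F^2=\sum_{i,j}\langle G_iv,G_jv\rangle\sum_e\langle G_ie,G_je\rangle=\tau .$$

Thus $\mathbb EH^2\le\tau^2+(2+\sigma^2)\tau$. Predicting f by the best multiple of H yields

$$\nu\le1-\frac{\tau^2}{\mathbb EH^2}\le\frac{2+\sigma^2}{\tau+2+\sigma^2}\le\frac{r(2+\sigma^2)}{\mu}.$$

This proves (a).

**Part (b).** By symmetry, suppose that some row has at least r observed entries. The corresponding columns $a_j$ of A span $\mathbb R^r$ almost surely. Given (A, y), that row of B has covariance

$$\Big(I+\frac1{r\sigma^2}\sum_ja_ja_j^\top\Big)^{-1},$$

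which tends to zero as σ → 0. Take f to be a coordinate of the row. Dominated convergence gives ν → 0, so $k\nu\le2^{-20}$ for all sufficiently small σ. ∎
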